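# Finding the Mode of a Kernel Density Estimate in Almost Linear Time at All but a Few Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long does it take to find a $(1-\varepsilon)$-approximate mode of a Gaussian kernel density estimate on $n$ points in $\mathbb R^d$? For constant $\varepsilon$, Lee, Li, Musco, Phillips and Tai gave an $n(\log n)^{O(d)}$ time algorithm for low dimensions and a quasi-polynomial one for high dimensions. We show that the ambient dimension can be replaced by a *growth exponent*, which measures how fast the height of the mode rises with the bandwidth. If this exponent is at most $k$, our algorithm takes time $nd\,(k+\log\frac1\varepsilon)^{O(k)}$. For constant $\varepsilon$ and data of bounded doubling dimension, this is an optimal $O(nd)$.

The growth exponent of any point set is large at only a few scales. Hence, for every point set in every dimension and every fixed $\eta>0$, we find a $(1-\frac1n)$-approximate mode in time $O(dn^{1+\eta})$ at all bandwidths outside $O(\log\log n)$ intervals of the form $[2^j,2^{j+1})$. Under the randomized exponential time hypothesis, every polynomial time algorithm needs $\Omega(\log\log n)$ such exceptions.

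## 1 Introduction

A kernel density estimate (KDE) turns a finite point set into a smooth function by placing a bump at each point. The width of the bumps is called the bandwidth. The highest point of the function, its mode, is a standard summary of the data and is used in clustering, tracking and topological data analysis. In practice it is sought with the mean-shift heuristic [14], which can stop at a local maximum. Algorithms with guarantees have been fast only when the dimension is small or the mode carries a large share of the data. This paper gives an algorithm that needs neither condition.

**Problem Definition.** Let $P$ be a multiset of $n\ge2$ points in $\mathbb R^d$. For $Q\subseteq P$ and a bandwidth $h>0$, put
$$\mathcal G_{Q,h}(x)=\sum_{p\in Q}e^{-\|x-p\|^2/h^2},\qquad M(h)=\max_x\mathcal G_{P,h}(x).$$
The function $M$ is nondecreasing and takes values in $[1,n]$. Given $\varepsilon,\delta\in(0,\frac12]$, we want to find, with probability at least $1-\delta$, a *$(1-\varepsilon)$-approximate mode*: a point $x'$ with $\mathcal G_{P,h}(x')\ge(1-\varepsilon)M(h)$. We write $\rho\le\frac12$ for a lower bound on $M(h)/n$. An *octave* is an interval $[2^j,2^{j+1})$ with $j\in\mathbb Z$.

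Our algorithms run on a real RAM with elementary functions, floors, and uniform and Gaussian random numbers. As usual for grid algorithms, we charge linear time for grouping points by integer keys with a hash table. Logarithms without a base are natural.

**Known Results.** Lee et al. [1] gave two algorithms. For constant $\delta$, their running times are
$$O\Big(nd+\tfrac{d}{\varepsilon^2\rho}\log\tfrac1\rho\,\big(\log\tfrac d{\varepsilon\rho}\big)^{O(d)}\Big)\quad\text{and}\quad O\Big(nd+\big(\log\tfrac1{\varepsilon\rho}\big)^{O(\varepsilon^{-2}\log^3\frac1{\varepsilon\rho})}\Big).$$
In general $\rho$ can be as small as $1/n$. Luo, Musco and Widdershoven [2] extended the second algorithm to other kernels. They also observed that candidate centers of Shenmaier [3] give time $d\,2^{O(\log^2n)}$ for constant $\varepsilon$, and that approximate Carathéodory theorems [4] give similar bounds. This is the best published high dimensional bound we know. They asked for polynomial time algorithms or hardness results for the Gaussian kernel.

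**Related Work.** Intrinsic dimension is a familiar parameter in nearest neighbor search. Karger and Ruhl [7] studied point sets of bounded growth. Datar et al. [5] and Indyk and Naor [6] showed that, for data of low intrinsic dimension, a few random projections keep most far points away from a query. Section 3 adapts their argument and uses the hash function of [5]. Hashing has also been used to evaluate a KDE at a given point [8]. In fixed dimension, grids and local expansions do the same [9], and grids also supply few enough candidates for the mode. In high dimensions the mode need not be near any data point, and producing candidates is the main difficulty.

**Our Approach and Result.** Define the *growth exponent* of $P$ at bandwidth $h$ as
$$\kappa(h)=\sup_{t\ge2}\frac{\log\big(M(th)/M(h)\big)}{\log t}.$$
Section 2 shows that $\kappa(h)\le\min\{d,\ 4\,\mathrm{ddim}(P)+1,\ \log_2\frac1\rho\}$, where $\mathrm{ddim}$ is the doubling dimension.

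Given $k\ge\kappa(h)$, the algorithm has three steps. It first hashes the points so that one small bucket accounts for almost all of the density at the mode (Section 3). In each bucket it runs mean-shift with the means replaced by averages of random samples. A change of measure shows that this process approaches the *global* mode with a probability that does not depend on $n$ or $d$ (Section 4). Near the mode, mean-shift contracts in all but $O(k)$ directions. We eliminate the contracting directions, as in a Lyapunov–Schmidt reduction. We handle the others by Taylor expansion and polynomial system solving, following [1] (Section 5).

**Theorem 1 (Bounded growth).** *Given $P,h,\varepsilon,\delta$ and an integer $k\ge\max\{1,\kappa(h)\}$, a $(1-\varepsilon)$-approximate mode can be found with probability at least $1-\delta$ in time*
$$O\Big(nd\,\big(k+\log\tfrac1\varepsilon\big)^{O(k)}\log\tfrac1\delta\Big).$$
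*If no such $k$ is given, one can be found with probability at least $1-\delta$ in time $O\big(nd\,(\log\frac n\varepsilon)^{O(1+\kappa(h))}\log\frac1\delta\big)$.*

For constant $\varepsilon$ and $\delta$, the bound $n(\log n)^{O(d)}$ of [1] for fixed $d$ becomes $O(nd)$. It now holds for every $d$, provided the doubling dimension is bounded. The next theorem needs no assumption on the data.

**Theorem 2 (Arbitrary point sets).** *For every $P$ and every $k\ge1$, we have $\kappa(h)\le k$ for all $h$ outside at most $\frac3k\log_2n$ octaves. For each fixed $\eta>0$ and all $\varepsilon\ge1/n$, the second running time in Theorem 1 is $O(dn^{1+\eta}\log\frac1\delta)$ for all $h$ outside $O(\eta^{-1}\log\log n)$ octaves.*

The exceptional octaves depend on $P$, and they may include the bandwidth a user wants. The second algorithm is still correct there, and takes time $d\,n^{O(\log\log n)}$ for $\varepsilon,\delta\ge1/n$. Exceptions cannot be avoided.

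**Theorem 3 (Lower bound).** *Assume the randomized exponential time hypothesis. There is a constant $c>0$ such that, for every $C\ge1$, no randomized algorithm has the following property: for every $P$ with $n$ large enough, and all but $\frac cC\log\log n$ of the bandwidths $2^j$, it finds a $(1-\frac1n)$-approximate mode with probability at least $\frac23$ using $(nd)^C$ bit operations.*

Theorem 3 counts bit operations, while Theorems 1 and 2 count arithmetic operations. We do not claim that $\log\log n$ is the right number of exceptions for constant $\varepsilon$. The constants in our algorithm are large and have not been optimized.

## 2 The growth exponent of a KDE

Let $\mathrm{ddim}(P)$ be the least $\Delta$ such that, for every $R$, each subset of $P$ of diameter at most $R$ is covered by at most $2^\Delta$ subsets of diameter at most $R/2$.

**Lemma 4.** $\kappa(h)\le\min\{d,\ 4\,\mathrm{ddim}(P)+1,\ \log_2\frac1\rho\}$.

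*Proof.* Rescale so that $h=1$, and let $t\ge2$. For $\xi\sim N(0,\frac{t^2-1}2I)$ we have $\mathcal G_{P,t}(x)=t^d\,\mathbb E\,\mathcal G_{P,1}(x-\xi)\le t^dM(1)$. Also $M(t)\le n\le M(1)/\rho\le t^{\log_2(1/\rho)}M(1)$.

Let $\Delta=\mathrm{ddim}(P)$. The points within distance $R$ of any $x$ are covered by $2^{\Delta\lceil\log_24t\rceil}\le(8t)^\Delta$ sets of diameter at most $R/(2t)$. Evaluating $\mathcal G_{P,1}$ at a point of such a set shows that it has at most $e^{R^2/(4t^2)}M(1)$ points. Therefore
$$\mathcal G_{P,t}(x)=\int_0^\infty e^{-u}\,\big|\{p:\|p-x\|^2\le ut^2\}\big|\,du\le\tfrac43(8t)^\Delta M(1)\le t^{4\Delta+1}M(1).\qquad\square$$

The next proof is the covering argument behind the Hardy–Littlewood maximal inequality.

**Lemma 5.** *At most $\frac3k\log_2n$ octaves contain a bandwidth $h$ with $\kappa(h)>k$.*

*Proof.* Call $j$ bad if $[2^j,2^{j+1})$ contains such an $h$. Then $M(th)>t^kM(h)$ for some $t\ge2$. Put $i_j=\lceil\log_2t\rceil+1\le3\log_2t$. Since $th\le2^{j+i_j}$, monotonicity gives
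$$\log_2M(2^{j+i_j})-\log_2M(2^j)>k\,i_j/3.$$
Take any finite set of bad integers. Repeatedly choose its smallest uncovered element $j$, and cover $[j,j+i_j)$. The chosen intervals are disjoint, and $\log_2M$ increases by at most $\log_2n$ in total. So their total length is at most $\frac3k\log_2n$. $\square$

The growth exponent need not be known in advance. We prove the following in Appendix A.

**Lemma 6.** *With probability at least $1-\delta$, in time $O\big(nd(\log n)^{O(1+\kappa(h))}\log\frac1\delta\big)$, one can compute an integer $k$ with $\max\{1,\kappa(h)\}\le k=O(1+\kappa(h))$.*

## 3 Isolating the mode via hashing

In Sections 3–5 we rescale so that $h=1$, and fix an integer $k\ge\max\{1,\kappa(1)\}$. Let $M=M(1)$ and let $x^*$ be a mode. The only consequence of $k\ge\kappa(1)$ that we use is
$$\mathcal G_{P,t}(x^*)\le t^kM\qquad(t\ge2).\tag{1}$$
Our parameters are
$$L=k+\log\tfrac1\varepsilon,\qquad b=4\sqrt k,\qquad\sigma=2^{-22}b^{-5},\qquad\theta=\min\big\{\sigma/4,\sqrt{\varepsilon/20}\big\}.$$
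Note that $\log\frac1\theta=O(L)$.

To *hash with $m$ projections and width $W$*, draw independent $g_1,\dots,g_m\sim N(0,I_d)$ and uniform shifts $o_1,\dots,o_m\in[0,W)$. The key of a point $x$ is $(\lfloor(\langle g_j,x\rangle+o_j)/W\rfloor)_{j\le m}$. A *bucket* consists of the points of $P$ with a given key. The standard normal density is below $\frac12$, so two points at distance $R$ have the same key with probability at most $(W/R)^m$.

**Lemma 7.** *Let $\alpha=\theta^2/60$, $r^2=2(k+\log\frac1\alpha)$, $m=k+1$, $W=20mr^2$ and $\Lambda=70(2W)^k=L^{O(k)}$. With probability at least $0.7$, the bucket $Q$ with the same key as $x^*$ satisfies*
$$\mathcal G_{Q,1}(x^*)\ge e^{-\theta^2}M\qquad\text{and}\qquad|Q|\le\Lambda M.\tag{2}$$

*Proof.* By (1), at most $et^kM$ points lie within distance $t\ge2$ of $x^*$. Splitting the points by their distance from $x^*$ gives
$$\mathbb E|Q|\le eW^kM+\sum_{i\ge0}e(2^{i+1}W)^kM\,2^{-i(k+1)}\le7(2W)^kM.$$
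So the size bound fails with probability at most $0.1$.

By (1) with $t=2$, the points farther than $r$ from $x^*$ contribute at most $e^{-3r^2/4}2^kM\le\alpha M$ to $\mathcal G_{P,1}(x^*)$.

The residues $(\langle g_j,x^*\rangle+o_j)\bmod W$ are uniform and independent of the $g_j$. With probability at least $1-2mr^2/W=0.9$, they all lie in $[r^2,W-r^2]$. Condition on this event. A point $p$ within distance $r$ of $x^*$ can then miss $Q$ only if $|\langle g_j,p-x^*\rangle|\ge r^2$ for some $j$. This has probability at most $2me^{-r^2/2}\le2\alpha$.

The conditional expectation of $M-\mathcal G_{Q,1}(x^*)$ is therefore at most $3\alpha M$. With conditional probability at least $0.9$, this difference is at most $30\alpha M=\theta^2M/2$. Finally, $1-\theta^2/2\ge e^{-\theta^2}$. $\square$

Call a bucket *good* if it satisfies (2). For a bucket $Q$, write $\mathcal G=\mathcal G_{Q,1}$, so that $\mathcal G\le M$ everywhere. For $y\in\mathbb R^d$, define a distribution on $Q$ and its mean by
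$$\mu_y(p)=e^{-\|p-y\|^2}/\mathcal G(y),\qquad T(y)=\mathbb E_{p\sim\mu_y}\,p.$$
The map $T$ is one step of mean-shift. Expanding the square and applying Jensen's inequality gives
$$\frac{\mathcal G(y+v)}{\mathcal G(y)}=e^{-\|v\|^2}\,\mathbb E_{\mu_y}e^{2\langle v,p-y\rangle}\ge e^{-\|v\|^2+2\langle v,T(y)-y\rangle}.\tag{3}$$
This is the usual reason that mean-shift never decreases $\mathcal G$; compare [1].

**Observation 8.** *Let $Q$ be good, and write $\mu_*=\mu_{x^*}$ and $X=p-x^*$. Then:*

1. $\|T(x^*)-x^*\|\le\theta$;
2. $\mathcal G(x^*+v)\ge\mathcal G(x^*)\,e^{-\|v\|^2-2\theta\|v\|}$ *for all $v$;*
3. $\mathbb E_{\mu_*}e^{3\|X\|^2/4}\le e^k$ *and* $\mathbb E_{\mu_*}\|X\|^2\le4k/3$.

*Proof.* Apply (3) with $y=x^*$ and $v=T(x^*)-x^*$. This gives $e^{\|v\|^2}\le M/\mathcal G(x^*)\le e^{\theta^2}$, which is item 1. Item 2 then follows from (3). The first expectation in item 3 equals $\mathcal G_{Q,2}(x^*)/\mathcal G(x^*)\le2^ke^{\theta^2}\le e^k$. Jensen's inequality bounds the second. $\square$

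## 4 Approaching the mode via sampled mean-shift

An average of samples from $\mu_*$ is close to $x^*$. This is Maurey's empirical method, which also underlies [4]. We cannot sample from $\mu_*$, so we sample from $\mu_y$ for the current guess $y$.

If $y$ is at distance $R$ from $x^*$, halving that distance takes $O(k/R^2)$ samples. Because $x^*$ is a global maximum, each sample costs only $O(R^2)$ in relative entropy. The total cost is thus $O(k)$ for every $R$.

> **Algorithm 1: Sampled mean-shift**
>
> **input:** a bucket $Q$
> 1. Let $y$ be a uniformly random point of $Q$, and let $R=2\sqrt k$.
> 2. While $R>\sigma$: replace $y$ by the average of $\lceil64k/R^2\rceil$ independent samples from $\mu_y$, and halve $R$.
> 3. **return** $y$

**Lemma 9.** *Algorithm 1 takes time $|Q|d\,(2k)^{O(1)}$. If $Q$ is good, its output satisfies $\|y-x^*\|\le\sigma$ with probability at least $L^{-O(k)}$.*

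*Proof.* There are $O(\log2k)$ rounds, each with $O(k/\sigma^2)$ samples. This gives the time bound.

By Observation 8 and Markov's inequality, the points within distance $2\sqrt k$ of $x^*$ have $\mu_*$-mass at least $\frac23$. Each contributes at most $1$ to $\mathcal G(x^*)$, so there are at least $\frac23\mathcal G(x^*)\ge M/2$ of them. Step 1 picks one with probability at least $1/(2\Lambda)$.

Suppose a round starts with $v=y-x^*$ of norm at most $R$. We have $4\theta\le R\le2\sqrt k$. Let $s=\lceil64k/R^2\rceil$, and let $\mathcal E\subseteq Q^s$ be the set of tuples whose average is within $R/2$ of $x^*$.

Under $\mu_*^{\otimes s}$, the expected squared distance from the average to $T(x^*)$ is at most $2k/s\le R^2/32$. So with probability at least $\frac12$ the average is within $R/4+\theta\le R/2$ of $x^*$. That is, $\mu_*^{\otimes s}(\mathcal E)\ge\frac12$.

Since $\mathcal G(y)\le M\le e^{\theta^2}\mathcal G(x^*)$, the relative entropy satisfies
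$$\mathrm{KL}(\mu_*\|\mu_y)=\|v\|^2-2\langle v,T(x^*)-x^*\rangle+\log\frac{\mathcal G(y)}{\mathcal G(x^*)}\le(R+\theta)^2\le2R^2.$$
Hence $\mathrm{KL}(\mu_*^{\otimes s}\|\mu_y^{\otimes s})\le2sR^2\le136k$. The data processing inequality, applied to the indicator of $\mathcal E$, gives
$$\tfrac12\log\frac1{\mu_y^{\otimes s}(\mathcal E)}-\log2\le136k.$$
So the round ends within $R/2$ of $x^*$ with probability at least $e^{-274k}$. Step 1 and all rounds succeed with probability at least $(2\Lambda)^{-1}e^{-O(k\log2k)}=L^{-O(k)}$. $\square$

## 5 Refining the mode via systems of polynomials

Running Algorithm 1 down to distance about $\sqrt\varepsilon$ would cost $\varepsilon^{-O(k)}$ repetitions. To obtain a polylogarithmic dependence on $1/\varepsilon$, we finish in another way. We use two published results.

**Lemma 10 ([10, Theorem 10.6]).** *Let $A$ be a real matrix with singular values $s_1\ge s_2\ge\cdots$, let $j\ge2$, and let $\Omega$ be a standard Gaussian matrix with $2j$ columns. Let $\Pi$ project onto the orthogonal complement of the range of $A\Omega$. Then*
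$$\mathbb E\|\Pi A\|\le\Big(1+\sqrt{\tfrac j{j-1}}\Big)s_{j+1}+e\sqrt{\tfrac2j}\Big(\sum_{i>j}s_i^2\Big)^{1/2}\le\frac{7\|A\|_F}{\sqrt j}.$$

If $A$ has rank at most $2j$, the bound is trivial, since $\Pi A=0$ almost surely.

**Lemma 11 ([11]).** *Whether $\lambda$ real polynomial inequalities of degree at most $D\ge2$ in $t$ variables have a common real solution can be decided with $(\lambda D)^{O(t)}$ arithmetic operations.*

Fix $y\in\mathbb R^d$, and let $Y=p-y$ with $p\sim\mu_y$. Extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$, and let $\|\cdot\|$ be the Hermitian norm. Define
$$\Sigma=\mathbb E\,YY^\top,\qquad Z(z)=\mathbb E\,e^{2\langle z,Y\rangle},\qquad S(z)=\frac{\mathbb E\,Ye^{2\langle z,Y\rangle}}{Z(z)}.$$
For real $z$ we have $S(z)=T(y+z)-y$. The derivative $S'(0)$ is twice the covariance of $Y$, so $0\preceq S'(0)\preceq2\Sigma$. The following estimates are proved in Appendix A.

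**Lemma 12.** *Suppose that $Q$ is good and $\|y-x^*\|\le\sigma$. Let $\zeta=2^{-13}b^{-3}=512b^2\sigma$. Then $\operatorname{tr}\Sigma\le8k$. On the complex ball $\|z\|\le2\zeta$, the map $S$ is holomorphic and*
$$|Z(z)-1|\le\tfrac14,\qquad\|S'(z)\|\le32b^2,\qquad\|S'(z)-S'(0)\|\le\tfrac14.$$

> **Algorithm 2: Local refinement**
>
> **input:** a bucket $Q$ and a point $y$
> 1. Let $A$ have columns $\sqrt{\mu_y(p)}\,(p-y)$ for $p\in Q$. Draw $\Omega$ as in Lemma 10 with $j=2^{14}k$. Let $U$ be the range of $A\Omega$, and let $\Pi$ project onto $U^\perp$.
> 2. Let $D=\lceil\log_2\frac1\theta\rceil$. For $u\in U$, define $w_0(u)=0$ and $w_{i+1}(u)=\Pi S(u+w_i(u))$. Put $z(u)=u+w_D(u)$.
> 3. Compute the degree $D$ Taylor polynomial $F_D$ at $0$ of $F(u)=e^{-\langle z(u),z(u)\rangle}Z(z(u))$.
> 4. Find $\hat u\in U$ within distance $\sigma\theta^2$ of a point that maximizes $F_D$ over $\{u\in U:\|u\|\le\sigma\}$ up to additive error $\theta^2$.
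> 5. **return** $x'=y+z(\hat u)$

**Lemma 13.** *Algorithm 2 can be implemented to stop in time $|Q|d\,L^{O(k)}$ on every input. If $Q$ is good and $\|y-x^*\|\le\sigma$, then $\mathcal G(x')\ge(1-\varepsilon)M$ with probability at least $\frac12$.*

*Proof.* We begin with correctness. We have $AA^\top=\Sigma$ and $\|A\|_F^2\le8k$. By Lemma 10 and Markov's inequality, with probability at least $\frac12$,
$$\|\Pi\Sigma\Pi\|=\|\Pi A\|^2\le14^2\cdot8/2^{14}\le\tfrac18.$$
Assume this holds. Then Lemma 12 gives $\|\Pi S'(z)\Pi\|\le\frac12$ for $\|z\|\le2\zeta$.

*The iteration is bounded.* Put $z^*=x^*-y$. Observation 8 gives $\|S(z^*)-z^*\|\le\theta$, so $\|S(z^*)\|\le2\sigma$. Let $u$ lie in the complexification of $U$, with $\|u\|\le4\sigma$. Then
$$\|S(u)\|\le2\sigma+32b^2\cdot5\sigma\le\zeta/2.$$
On the ball of radius $\zeta$ in the complexification of $U^\perp$, the map $w\mapsto\Pi S(u+w)$ is $\frac12$-Lipschitz. It therefore sends this ball into itself. By induction, every $w_i$ is holomorphic and bounded by $\zeta$ on $\|u\|\le4\sigma$. So $F$ is holomorphic there, with $|F|\le\frac54e^{4\zeta^2}\le2$.

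By Cauchy's estimates, the degree $i$ part of $F$ has modulus at most $2\cdot4^{-i}$ on $\|u\|\le\sigma$. Thus $|F-F_D|\le4^{-D}\le\theta^2$ on that ball. Cauchy's estimates also show that $F$ is $\frac1\sigma$-Lipschitz on $\|u\|\le2\sigma$.

*The iteration passes near the mode.* Write $z^*=u^*+w^*$ with $u^*\in U$ and $w^*\in U^\perp$. Both parts have norm at most $\sigma$, and $\|\Pi S(u^*+w^*)-w^*\|\le\theta$. Hence
$$\|w_{i+1}(u^*)-w^*\|\le\tfrac12\|w_i(u^*)-w^*\|+\theta.$$
It follows that $\|z(u^*)-z^*\|\le2^{-D}\sigma+2\theta\le3\theta$. By Observation 8 and (2), $\mathcal G(y+z(u^*))\ge e^{-16\theta^2}M$.

*The output is accurate.* Let $u'$ be the approximate maximizer in Step 4. Then
$$F(\hat u)\ge F(u')-\theta^2\ge F_D(u')-2\theta^2\ge F_D(u^*)-3\theta^2\ge F(u^*)-4\theta^2.$$
For real $u$, the identity in (3) says that $\mathcal G(y)F(u)=\mathcal G(y+z(u))$. Since $\mathcal G(y)\le M$,
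$$\mathcal G(x')\ge(e^{-16\theta^2}-4\theta^2)M\ge(1-20\theta^2)M\ge(1-\varepsilon)M.$$

*Running time.* Store an orthonormal basis of $U$, which has dimension $t=O(k)$. Step 1 takes time $O(|Q|dk^2)$, and applying $\Pi$ takes time $O(dk)$.

For Step 3, carry out the iteration in the ring of power series in $t$ variables, truncated above degree $D$. Its elements have at most $(D+1)^t=L^{O(k)}$ coefficients. Products, exponentials and reciprocals each cost $L^{O(k)}$. Every denominator has a positive constant term, because $Z$ is positive at real points. We need $|Q|d\,L^{O(1)}$ ring operations.

For Step 4, apply Lemma 11 to the system $F_D(u)\ge\beta$, $\|u\|^2\le\sigma^2$. Bisect on $\beta\in[0,3]$ to precision $\theta^2$, keeping a feasible value. In the case analyzed above, this interval contains the maximum. Then start with the box $[-\sigma,\sigma]^t$ and halve its sides in turn, always keeping a half that contains a solution. Stop when the diameter is at most $\sigma\theta^2$, and let $\hat u$ be the center. There are $L^{O(1)}$ queries, each with at most $2t+2$ inequalities, for a total cost of $L^{O(k)}$. Step 5 takes $D$ evaluations of $S$. $\square$

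## 6 Final Algorithms

> **Algorithm 3: Full algorithm**
>
> **input:** $P$ (scaled so that $h=1$), $k$, $\varepsilon$, $\delta$
> 1. Repeat Steps 2 and 3 independently $\lceil\log_2\frac1\delta\rceil$ times.
> 2. Hash $P$ with the parameters of Lemma 7.
> 3. For each nonempty bucket $Q$, make $L^{C_0k}$ independent trials, where $C_0$ is a large absolute constant. A trial runs Algorithm 1, passes its output to Algorithm 2, and gives the resulting point $x'$ the score $\mathcal G_{Q,1}(x')$.
> 4. **return** the point with the highest score

*Proof of Theorem 1.* Each hashing step produces a good bucket with probability at least $0.7$. By Lemmas 9 and 13, each trial in that bucket scores at least $(1-\varepsilon)M$ with probability at least $L^{-O(k)}$. For large enough $C_0$, a repetition therefore succeeds with probability at least $\frac12$. The score of a point never exceeds its value under $\mathcal G_{P,1}$. So the output is correct with probability at least $1-\delta$.

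Hashing takes time $O(ndk)$. A bucket $Q$ takes time $|Q|d\,L^{O(k)}$, whether or not it is good, and the bucket sizes sum to $n$. This proves the first bound.

For the second, obtain $k$ from Lemma 6, using failure probability $\delta/2$ in both stages. Since $\kappa(h)\le\log_2n$, we have $L=O(\log\frac n\varepsilon)$. $\square$

*Proof of Theorem 2.* The first claim is Lemma 5. Apply it with $k=\max\{1,\,c_1\eta\log n/\log\log n\}$, where $c_1>0$ is a small absolute constant. Outside $O(\eta^{-1}\log\log n)$ octaves we have $\kappa(h)\le k$. There, $(\log\frac n\varepsilon)^{O(1+\kappa(h))}=O(n^\eta)$ for $\varepsilon\ge1/n$. $\square$

As in [1], we can also begin with a random coreset. For $n_0$ independent samples $p_i$ from any distribution, a standard bound (see [12]) is
$$\mathbb E\sup_x\Big|\frac1{n_0}\sum_ie^{-\|x-p_i\|^2/h^2}-\mathbb E_pe^{-\|x-p\|^2/h^2}\Big|\le\frac1{\sqrt{n_0}}.\tag{4}$$
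Indeed, the kernel is an inner product of unit vectors in a Hilbert space, and an average of $n_0$ independent unit vectors has variance at most $1/n_0$.

Take $n_0=O(\varepsilon^{-2}\rho^{-2})$ and, by Lemma 4, $k=\lceil\log_2\frac2\rho\rceil$. For constant $\delta$, the time at every bandwidth is then
$$O\Big(nd+d\,\varepsilon^{-2}\big(\log\tfrac1{\varepsilon\rho}\big)^{O(\log\frac1\rho)}\Big).$$
The corresponding exponent in [1] is $O(\varepsilon^{-2}\log^3\frac1{\varepsilon\rho})$.

## 7 Lower bound on the number of exceptional octaves

The randomized exponential time hypothesis (cf. [13]) says that, for some $c_2>0$, no bounded-error algorithm solves 3-SAT on $V$ variables in time $O(2^{c_2V})$. We encode a formula in the mode of one distribution, and then superimpose copies of that distribution at many scales.

Fix a formula with $V$ variables, where $V$ is large. Split the variables into $N$ blocks of $\lfloor\frac12\log_2N\rfloor$ variables each, padding if necessary, so that $N\log N=\Theta(V)$. Each block has $q\le\sqrt N$ assignments, which we number $0,\dots,q-1$.

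**Lemma 14.** *There are an absolute integer constant $a\ge1$ and a distribution $\mathcal D$ on $\mathbb R^{2N}$ such that $\Phi_s(x)=\mathbb E_{p\sim\mathcal D}\,e^{-\|x-p\|^2/s^2}$ has the following properties.*

1. *$\Phi_s\le s^N$ everywhere, for all $s>0$.*
2. *If the formula is satisfiable, any $x$ with $\Phi_1(x)>\max\Phi_1-2^{-aN}$ yields a satisfying assignment in polynomial time.*
3. *For any fixed polynomial precision, $\mathcal D$ can be sampled in polynomial time, with rounding error and failure probability $2^{-\mathrm{poly}(N)}$.*

*Proof.* Identify $\mathbb R^{2N}$ with $\mathbb C^N$. The distribution will lie on a product of circles of radius $2$.

*One circle.* Let $I_m$ denote the modified Bessel function. For uniform $\psi$ and an integer $m$,
$$\mathbb E_\psi\,e^{\mathrm im\psi}e^{-|re^{\mathrm i\phi}-2e^{\mathrm i\psi}|^2}=g(r)\beta_m(r)e^{\mathrm im\phi},\qquad g(r)=e^{-r^2-4}I_0(4r),\quad\beta_m(r)=\frac{I_{|m|}(4r)}{I_0(4r)}.$$
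Here $\beta_m(r)$ is the mean of $\cos m\psi$ under the density proportional to $e^{4r\cos\psi}$. So $|\beta_m|\le1$ and $|\beta_m'|=4|\mathrm{Cov}(\cos m\psi,\cos\psi)|\le4$.

We have $I_0(z)=\prod_l(1+z^2/j_l^2)$, where the $j_l$ are the positive zeros of the Bessel function $J_0$. Thus $s\mapsto\log I_0(4\sqrt s)$ has negative second derivative, and its slope at $0$ is $4$. Also $g(r)\le e^{-(r-2)^2}$. It follows that $g$ has a unique maximum $r_0>0$, which is nondegenerate, and that for some absolute $c_0>0$,
$$g(r)\le g(r_0)e^{-c_0(r-r_0)^2}\qquad(r\ge0).$$
Since $I_m(z)\ge(z/2)^m/m!$, we have $\beta_m(r_0)\ge2^{-O(q\log q)}$ for $|m|<q$.

*The formula.* For $v=0,\dots,q-1$, define the shifted Fejér kernel
$$\pi_v(\phi)=\Big|\frac1q\sum_{m=0}^{q-1}e^{\mathrm im(\phi-2\pi v/q)}\Big|^2.$$
These functions are nonnegative and sum to $1$, and $\pi_v(2\pi v/q)=1$. Given angles $\phi=(\phi_1,\dots,\phi_N)$, let each block $l$ independently take value $v$ with probability $\pi_v(\phi_l)$. Let $E(\phi)\ge0$ be the expected number of violated clauses. If the formula is satisfiable, $E$ has a zero.

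To decode $\phi$, give each block any value of probability at least $1/(2q)$. If the decoded assignment violates a clause, then $E(\phi)\ge\tau:=(2q)^{-3}$.

Write $E(\phi)=\sum_\nu\hat E_\nu e^{\mathrm i\langle\nu,\phi\rangle}$. Each frequency $\nu$ has at most three nonzero entries, all of modulus less than $q$, and $\sum_\nu|\hat E_\nu|\le\mathrm{poly}(N)$. Define the real function
$$H(\psi)=\sum_{\nu\ne0}\frac{\hat E_\nu}{\prod_l\beta_{\nu_l}(r_0)}\,e^{\mathrm i\langle\nu,\psi\rangle}.$$
For large $N$, the moduli of its coefficients sum to at most $2^N$. Put $\lambda=8^{-N}$. Let $\mathcal D$ be the law of $(2e^{\mathrm i\psi_l})_{l\le N}$, where $\psi$ has density $1-\lambda H\in[0,2]$ relative to the uniform distribution.

*Item 2.* Let $x_l=r_le^{\mathrm i\phi_l}$, $\Delta=(\sum_l(r_l-r_0)^2)^{1/2}$ and $b_0=1+\lambda\hat E_0\in[1,2]$. If $\Delta=0$, then $\Phi_1(x)=g(r_0)^N(b_0-\lambda E(\phi))$. So for a satisfiable formula, $\max\Phi_1\ge\Phi^*:=b_0\,g(r_0)^N$.

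For general radii, each product $\prod_l\beta_{\nu_l}(r_l)$ differs from its value at $r_0$ by at most $12\Delta$. Hence
$$\begin{aligned}\Phi_1(x)&\le g(r_0)^Ne^{-c_0\Delta^2}\big(b_0-\lambda E(\phi)+12\lambda2^N\Delta\big)\\&\le\Phi^*\exp\big(-\lambda E(\phi)/2+36\lambda^24^N/c_0\big).\end{aligned}$$
If decoding fails, then $E(\phi)\ge\tau$. For large $N$ this gives $\Phi_1(x)\le\Phi^*e^{-\lambda\tau/4}\le\Phi^*-2^{-aN}$, with a suitable absolute constant $a$.

*Item 1.* If $2e^{\mathrm i\psi_0}$ is a point of the circle nearest to $x_l$, then for $|\psi-\psi_0|\le\pi$,
$$|x_l-2e^{\mathrm i\psi}|\ge|e^{\mathrm i\psi}-e^{\mathrm i\psi_0}|\ge2|\psi-\psi_0|/\pi.$$
The uniform average of the kernel over one circle is thus at most $s\sqrt\pi/4\le s/2$. So $\Phi_s\le2(s/2)^N\le s^N$.

*Item 3.* The number $r_0$ is a simple root of $2I_1(4r)=rI_0(4r)$, and $H$ has polynomially many terms. Both can be computed to polynomially many bits in polynomial time. We can therefore use rejection sampling. $\square$

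*Proof of Theorem 3.* Suppose such an algorithm exists, for a constant $c$ to be chosen. Put
$$J=\big\lceil\tfrac{2c}C\log N\big\rceil+1,\qquad A=2^{(a+1)N},\qquad R=2^{2(a+1)},\qquad n=A^{2J+2}.$$
Thus $R^N=A^2$. Let $\omega_1,\dots,\omega_J$ be probabilities with $\omega_j$ proportional to $A^j$, so that $\omega_j\ge A^{-J}$. Form $P$ from $n$ independent samples. Each is obtained by choosing $i$ with probability $\omega_i$ and multiplying a sample of $\mathcal D$ by $R^i$.

At bandwidth $R^j$,
$$\mathbb E\,\tfrac1n\mathcal G_{P,R^j}(R^jx)=\omega_j\sum_{i=1}^JA^{i-j}\,\Phi_{R^{j-i}}(R^{j-i}x).$$
The term with $i=j$ is $\Phi_1(x)$. Every other term is at most $A^{-|i-j|}$. For $i<j$ this holds because $\Phi_s\le1$, and for $i>j$ it is item 1 of Lemma 14.

By (4), with probability at least $0.9$ the sampling error is at most $10J/\sqrt n\le10J\omega_j/A$, for all $j$ and $x$. Rounding the coordinates to $O(\log n)$ bits adds error at most $1/n$. Therefore, uniformly in $j$ and $x$,
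$$\frac{\mathcal G_{P,R^j}(R^jx)}{n\,\omega_j}=\Phi_1(x)\pm O(J/A)=\Phi_1(x)\pm o(2^{-aN}).$$
Also $1/n=o(2^{-aN})$. By Lemma 14, a $(1-\frac1n)$-approximate mode at *any one* of the bandwidths $R,\dots,R^J$ yields a satisfying assignment, if there is one.

These bandwidths are distinct powers of two. For large $N$ we have $\log\log n\le2\log N$, so $J>\frac cC\log\log n$, and at least one of them is not an exception. Run the algorithm for $(nd)^C$ steps at each, and test the decoded assignments. This finds a satisfying assignment, if one exists, with probability at least $\frac12$.

Since $d=2N$, the total time is $2^{O(CJN)}=2^{O(cV)+o(V)}$, where the constant in $O(cV)$ is absolute. For small enough $c$, this contradicts the hypothesis. $\square$

## References

[1] J. C. H. Lee, J. Li, C. Musco, J. M. Phillips and W. M. Tai. Finding the mode of a kernel density estimate. arXiv:1912.07673. Conference version: Finding an approximate mode of a kernel density estimate, *ESA*, 2021.

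[2] X. Luo, C. Musco and C. Widdershoven. Dimensionality reduction for general KDE mode finding. *ICML*, 2023.

[3] V. Shenmaier. A structural theorem for center-based clustering in high-dimensional Euclidean space. *LOD*, 2019.

[4] S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*, 2015.

[5] M. Datar, N. Immorlica, P. Indyk and V. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. *SoCG*, 2004.

[6] P. Indyk and A. Naor. Nearest-neighbor-preserving embeddings. *ACM Trans. Algorithms* 3, 2007.

[7] D. Karger and M. Ruhl. Finding nearest neighbors in growth-restricted metrics. *STOC*, 2002.

[8] M. Charikar and P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. *FOCS*, 2017.

[9] L. Greengard and J. Strain. The fast Gauss transform. *SIAM J. Sci. Stat. Comput.* 12, 1991.

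[10] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.

[11] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.* 13, 1992.

[12] D. Lopez-Paz, K. Muandet, B. Schölkopf and I. Tolstikhin. Towards a learning theory of cause-effect inference. *ICML*, 2015.

[13] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62, 2001.

[14] K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inf. Theory* 21, 1975.

## A Technical Proofs

*Proof of Lemma 12.* Put $v=y-x^*$. By Observation 8,
$$\frac{\mu_y(p)}{\mu_*(p)}=e^{2\langle v,X\rangle-\|v\|^2}\frac{\mathcal G(x^*)}{\mathcal G(y)}\le e^{2\sigma\|X\|+2\theta\sigma}\le e^{\|X\|^2/4+9\sigma^2/2}.$$
Also $\|Y\|^2/4\le\|X\|^2/2+\sigma^2/2$. Hence $\mathbb E\,e^{\|Y\|^2/4}\le e^{k+5\sigma^2}\le e^{2k}$. Jensen's inequality gives $\operatorname{tr}\Sigma\le8k$ and $\mathbb E\,e^{\|Y\|^2/b^2}\le e^{1/2}$. Since $s\le s^2+\frac14$, we get $\mathbb E\,e^{\|Y\|/b}\le e^{3/4}$.

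Let $\|z\|\le1/(8b)$. Then $|2\langle z,Y\rangle|\le\|Y\|/(4b)$, so $|Z(z)-1|\le e^{3/16}-1\le\frac14$. In particular, $S$ is holomorphic on this ball. Using $se^{s/4}\le e^s/2$, we obtain
$$\|S(z)\|\le\tfrac43\cdot\tfrac b2\,e^{3/4}\le2b.$$
Cauchy's estimate gives $\|S'(z)\|\le32b^2$ for $\|z\|\le1/(16b)$. The Schwarz lemma on that ball gives $\|S'(z)-S'(0)\|\le2^{10}b^3\|z\|$. This is at most $\frac14$ when $\|z\|\le2\zeta$. $\square$

*Proof of Lemma 6.* Let $h=1$, $\kappa=\kappa(1)$ and $I=\lceil\log_2n\rceil$. If $n$ is below a suitable constant, output $I$. Otherwise we compute $U_0,\dots,U_I$ with
$$2^{-O(1+\kappa)}M(1)\le U_0\le M(1),\qquad M(2^i)\le U_i\le2^{O(i(1+\kappa))}M(1)\quad(i\ge1).\tag{5}$$
Output the least integer $k\ge1$ such that $U_i/U_0\le2^{ki/2}$ for all $i\ge1$. Then $k=O(1+\kappa)$. For $2\le t\le n$, taking $i=\lceil\log_2t\rceil\le2\log_2t$ shows that $M(t)\le t^kM(1)$. For $t>n$ this inequality is trivial. So $k\ge\kappa$.

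*Values at data points.* Let $f(s)=\max_{p\in P}\mathcal G_{P,s}(p)$. If $p$ is a data point nearest to $x$, then $\|p'-p\|\le2\|p'-x\|$ for all $p'\in P$. Hence $M(s/2)\le f(s)\le M(s)$.

If $p$ is nearest to the mode $x^*$, then $e^{3\|p-x^*\|^2/4}M(1)\le\mathcal G_{P,2}(x^*)\le2^\kappa M(1)$, so $\|p-x^*\|^2\le\kappa$. Apply (3) with $Q=P$, for which $T(x^*)=x^*$. This gives $f(1)\ge e^{-\kappa}M(1)$.

*Coarse partitions.* To partition at scale $s$, hash with $4I$ projections and width $sI^5$. Put $\Gamma=2I^5$. With probability at least $1-n^{-2}$, every bucket has diameter at most $\Gamma s$, and so has at most $eM(\Gamma s)$ points.

Fix $x$. Except with probability $O(1/n)$, all points within $s\sqrt I$ of $x$ satisfy $|\langle g_j,p-x\rangle|\le3sI$ for every $j$. The shifts then give all of them the key of $x$, except with probability $24/I^3$. The other points contribute at most $ne^{-I}\le\frac12$ to $\mathcal G_{P,s'}(x)$ for any $s'\le s$. We use $O(I)$ events of these kinds, so they all hold with probability $1-o(1)$.

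*Large scales.* If $2^i\ge\Gamma$, partition at scale $2^i$, and let $U_i$ be twice the largest bucket size. Taking $x$ to be a mode at bandwidth $2^i$ gives $M(2^i)\le U_i\le2eM(4^i)$. This satisfies (5).

*Small scales.* Partition once at scale $2\Gamma$, and let $B\le e(2\Gamma^2)^\kappa M(1)$ be the largest bucket size. For each power of two $s\in[1,2\Gamma]$, let $\tilde f(s)$ be the maximum of $\mathcal G_{Q,s}(p)$ over buckets $Q$ and points $p\in Q$. Taking $x$ to be a point that attains $f(s)$ gives $f(s)/2\le\tilde f(s)\le f(s)$. Therefore $B/\tilde f(s)\le I^{O(1+\kappa)}$.

To estimate $\tilde f(s)$, try $\tau=B,B/2,\dots$ in turn. Estimate all the sums $\mathcal G_{Q,s}(p)$ from $O(IB/\tau)$ uniform samples per bucket, and stop once the largest estimate $\hat f(s)$ is at least $\tau$. By Chernoff's bound, with probability $1-o(1)$, every estimate of a sum $G$ has error at most $(G+\tau)/4$.

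The search then stops at the latest when $\tau\le\frac35\tilde f(s)$, so it takes time $ndI^{O(1+\kappa)}$. When it stops, $\tau\le\frac53\tilde f(s)$, so $\hat f(s)$ is within a factor $3$ of $\tilde f(s)$. The choices $U_0=\hat f(1)/3$, and $U_i=6\hat f(2^{i+1})$ for $2\le2^i<\Gamma$, satisfy (5).

One run thus returns a valid $k$ within the time bound with probability at least $0.9$. Interleave $O(\log\frac1\delta)$ independent runs until two thirds of them have stopped, and return the median of their outputs. With probability at least $1-\delta$, at least four fifths of the runs are valid and on time. In that case the median is valid and the time bound holds. $\square$
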